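# Error Accumulation in Auto-regressive Diffusion Models: A Sharp Wasserstein Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive (AR) diffusion models generate data one patch at a time and feed each generated patch back as context. Their convergence theory rests on the chain rule for the KL divergence, which says nothing about errors that merely displace a patch, such as rounding. We ask how much such errors are amplified over $K$ patches.

For smooth, strongly log-concave data with condition number $\kappa\ge2$, we show that the worst-case amplification of Wasserstein error in a fixed order is $\Theta(\sqrt\kappa\log K)$. The upper bound is dimension-free and needs no Markov property, no contraction, and no regularity of the model. A version of it holds for smooth multimodal data. For some data, no fixed order avoids the logarithm. A uniformly random order always does: its amplification is $O(\sqrt\kappa\log\kappa)$ for every $K$. As an application, we bound the Wasserstein error of AR diffusion by its noise-prediction error on its own rollouts.

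## 1 Introduction

An AR diffusion model splits a sample into $K$ patches and draws each one from a diffusion head conditioned on the earlier ones (Li et al., 2024). Huang et al. (2025) and Wang et al. (2025) proved convergence guarantees for such models. Both bound the KL error of each conditional distribution and add the results by the chain rule, so errors accumulate without being amplified.

Many errors, however, are small in distance and large in KL. Quantizing a patch makes its KL error infinite. The noise-prediction loss gives little weight to the last denoising steps, where a small displacement has a large KL cost. Once a displaced patch enters the context, it changes the conditional law of every later patch, even if those patches are sampled perfectly.

We therefore ask: *if each patch is accurate only in Wasserstein distance, how accurate is the whole sample, and does the order of generation matter?*

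Contraction arguments give constants independent of $K$ when the total influence of the past on the next patch is below one (Marton, 1996; Djellout et al., 2004; Blower and Bolley, 2006; Rudolf and Schweizer, 2018). Otherwise the recursion grows geometrically in $K$, as in a recent bound for AR video generation (Li et al., 2026). Replacing the patches one at a time, as in imitation learning (Ross et al., 2011), still loses a factor $\sqrt K$ (Remark 2).

Our starting point is an auxiliary estimate of Huang et al. (2025): under their assumptions, every marginal of the data is smooth. They use it to show that each conditional score is Lipschitz in its own patch. The same estimate also controls how the entire future depends on the past, and this leads to a sharp answer. Our contributions are as follows.

- **A Wasserstein chain rule.** Local errors are amplified by at most $1+\sqrt{\kappa-1}\lceil\log_2K\rceil$. A mixed Wasserstein–KL version holds without log-concavity, in particular under the assumptions of Huang et al. (Theorem 4.1).
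- **A matching lower bound.** A head that moves each exact patch by at most $\varepsilon$ can bias the $k$-th patch by order $\sqrt\kappa\,\varepsilon\ln k$. This cannot happen uniformly along the sequence for Gaussian data (Theorem 4.2 and Remark 3).
- **Random order removes the dependence on $K$.** With the same data and the same head, a random order can beat the raster order by a factor of order $\log K$ (Theorem 4.3).
- **A guarantee for AR diffusion.** The noise-prediction error on rollouts controls the joint Wasserstein error, even with quantized patches (Theorem 4.4).

## 2 Preliminaries

**Conditional distribution decomposition.** Write $x=(x_1,\dots,x_K)\in\mathbb R^d$ with $x_k\in\mathbb R^{d_k}$, and let $[l:r]=\{l,\dots,r\}$. The data density is $p_*=e^{-f_*}>0$. For disjoint sets of patches $S$ and $B$, the marginal of $x_S$ is $p_S=e^{-f_S}$, and the conditional law of $x_B$ is $p_{B|S}(\cdot|x_S)$. The quadratic Wasserstein distance is $W_2$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbol $\lesssim$ hides absolute constants.

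**General assumptions.** We use one of two conditions.

- **[A1]** There are real numbers $\ell\le L$ such that $f_*-\frac L2\|\cdot\|^2$ is concave and every $f_S-\frac\ell2\|\cdot\|^2$ is finite and convex. We set $\Lambda=L-\ell$.
- **[A2]** We have $\alpha I\preceq\nabla^2f_*\preceq LI$ with $\alpha>0$. We set $\kappa=L/\alpha$.

In [A1], $\ell$ may be negative. Huang et al. (2025) assume $\|\nabla^2f_*\|\le L$ and $\|\nabla f_*\|\le\sqrt L$, and use the identity
$$
\nabla^2f_S=\mathbb E[\nabla_S^2f_*\mid x_S]-\mathrm{Cov}(\nabla_Sf_*\mid x_S)\tag{1}
$$
to obtain $\|\nabla^2f_S\|\le2L$. Their data, which may be multimodal, therefore satisfy [A1] with $\Lambda=3L$. Assumption [A2] implies [A1] with $\Lambda=L-\alpha$ (Lemma E.1).

## 3 Inference and Rollout Error of AR Diffusion

**Implementation of the inference.** An order is a permutation $\sigma$ of $[1:K]$, either fixed or drawn uniformly at random. Let $S_k=\{\sigma(1),\dots,\sigma(k)\}$.

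> **Algorithm 1: AR generation.** For $k=1,\dots,K$:
>
> 1. Form the context $c_k=(\sigma(1),\dots,\sigma(k),\hat x_{S_{k-1}})$.
> 2. Draw $\hat x_{\sigma(k)}\sim\hat p_k(\cdot|c_k)$.
>
> Return $\hat x$. Its law given $\sigma$ is denoted by $\hat p^\sigma$.

The *heads* $\hat p_k$ are arbitrary Markov kernels. They need not have densities or depend continuously on the context. The ideal head is $p_k(\cdot|c_k)=p_{\sigma(k)|S_{k-1}}(\cdot|\hat x_{S_{k-1}})$.

**Rollout error.** We compare the local and global errors
$$
\mathcal E_k^2=\mathbb E\,W_2^2\big(\hat p_k(\cdot|c_k),p_k(\cdot|c_k)\big),\qquad
\mathcal E^2=\sum_{k=1}^K\mathcal E_k^2,\qquad
\mathcal W^2=\mathbb E_\sigma W_2^2(\hat p^\sigma,p_*).
$$
Expectations are over the run of Algorithm 1, including the order if it is random. For a set $I$ of steps, write $\mathcal E_I^2=\sum_{k\in I}\mathcal E_k^2$.

With KL in place of $W_2^2$, the chain rule would give $\mathcal W=\mathcal E$. We call $\mathcal W/\mathcal E$ the *amplification*.

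**Remark 1.** The local errors must be measured on generated contexts. Let $p_*=\mathcal N(0,I_2)$. Let the first head round an exact sample to $\varepsilon\mathbb Z$, and let the second output $\mathcal N(b\,\mathbf 1\{x_1\in\varepsilon\mathbb Z\},1)$. On data contexts the local error is at most $\varepsilon/2$, yet $\mathcal W\ge|b|$.

**Diffusion head and score estimation.** Given a context $c$, let $q_t(\cdot|c)$ be the law at time $t$ of the Ornstein–Uhlenbeck process $dy_t=-y_t\,dt+\sqrt2\,dB_t$ started from $p_k(\cdot|c)$. Set $t_r=r\eta$ and $T=R\eta$. The diffusion head draws $\hat y_0\sim\mathcal N(0,I)$ and runs the exponential integrator
$$
\hat y_{r+1}=e^\eta\hat y_r+2(e^\eta-1)\,s_\theta(\hat y_r|T-t_r,c)+\sqrt{e^{2\eta}-1}\,\xi_r,\qquad \xi_r\sim\mathcal N(0,I).\tag{2}
$$
It returns a point within distance $\rho\ge0$ of $\hat y_R$, for example a quantization of it. Only Theorem 4.4 uses this head and the following condition.

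- **[A3]** Along the run of Algorithm 1,
$$
\frac1{KR}\sum_{k=1}^K\sum_{r=0}^{R-1}\big(1-e^{-2(T-t_r)}\big)\,\mathbb E\big\|s_\theta(\hat y_r|T-t_r,c_k)-\nabla\ln q_{T-t_r}(\hat y_r|c_k)\big\|^2\le\epsilon_{\rm noise}^2 .
$$

The weight $1-e^{-2(T-t_r)}$ converts score error into noise-prediction error. It appears in the training objective of Huang et al. (2025), while their convergence theorem assumes that the unweighted error is small. On the other hand, they measure error on noised data, and [A3] measures it on the sampler's states. The latter convention is common in Wasserstein analyses (Gao et al., 2025). Zhou (2026) shows that the former does not by itself ensure Wasserstein convergence.

**Dependence of the future on the past.** The next two lemmas are proved in Appendix A. Fix disjoint nonempty sets $S$ and $B$, and write $P_x=p_{B|S}(\cdot|x)$.

**Lemma 3.1.** *Suppose [A1] holds. For all $x,x'$ and $\lambda>0$,*
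$$
\ln\int P_x^{1+\lambda}P_{x'}^{-\lambda}\le\frac\Lambda2\lambda(1+\lambda)\|x-x'\|^2 .
$$

**Lemma 3.2.** *Suppose [A1] holds. For every probability measure $\nu$,*
$$
\sqrt{\mathrm{KL}(\nu\|P_{x'})}\le\sqrt{\mathrm{KL}(\nu\|P_x)}+\sqrt{\Lambda/2}\,\|x-x'\|.\tag{3}
$$
*If [A2] holds, then also*
$$
W_2^2(P_x,P_{x'})\le(\kappa-1)\|x-x'\|^2.\tag{4}
$$

The constants do not depend on the size of $B$. A change of context is paid for once, however many later patches it affects.

## 4 Theoretical Guarantees for AR Diffusion

We first treat fixed orders, then random orders, and finally the diffusion head. Under [A2], write
$$
A(K)=1+\sqrt{\kappa-1}\,\lceil\log_2K\rceil .
$$

### 4.1 A fixed order amplifies errors logarithmically

**Theorem 4.1.** *Fix an order and any heads with $\mathcal E<\infty$. If [A1] holds, there is a probability measure $\nu$ such that*
$$
W_2(\hat p^\sigma,\nu)\le\mathcal E,\qquad \mathrm{KL}(\nu\|p_*)\le\frac\Lambda2\lceil\log_2K\rceil^2\,\mathcal E^2 .\tag{5}
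$$
*If [A2] holds, then $\mathcal W\le A(K)\,\mathcal E$.*

**Remark 2.** By Pinsker's inequality, (5) gives, for every bounded Lipschitz $\phi$,
$$
|\mathbb E_{\hat p^\sigma}\phi-\mathbb E_{p_*}\phi|\le\big(\mathrm{Lip}(\phi)+\sqrt\Lambda\,\lceil\log_2K\rceil\,\|\phi\|_\infty\big)\mathcal E .
$$
This needs no isoperimetry. For comparison, under [A2] one can replace the ideal heads one at a time and apply (4). That gives only $\mathcal W\le\sqrt\kappa\sum_k\mathcal E_k\le\sqrt{\kappa K}\,\mathcal E$.

**Proof sketch of Theorem 4.1.** Couple each generated patch with a *shadow* patch drawn from the ideal head in the same context, and let $\nu$ be the law of the shadows. The shadows differ from data only because they are conditioned on generated patches instead of earlier shadows.

Split the sequence in half. By (3), correcting the context of the whole second half costs only the error made in the first half. Recursing, each local error is charged at most once at each of $\lceil\log_2K\rceil$ levels. The full proof is in Appendix B.1.

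The use of an auxiliary process follows the shifted composition method of Altschuler and Chewi (2024), who bound the KL error of the last iterate of a Markov chain. The dyadic recursion is that of the Rademacher–Menshov inequality. The next result shows that its logarithm cannot be removed.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $\kappa\ge2$ and $0<\varepsilon\le\sqrt{2/\kappa}$. There is a density satisfying [A2] with condition number $\kappa$, with patches of dimension polynomial in $K/\varepsilon$, and there are heads that move each exact conditional sample by at most $\varepsilon$, such that in the order $1,\dots,K$,*
$$
\|\mathbb E\hat x_k-\mathbb E_{p_*}x_k\|\ge c\sqrt\kappa\,\varepsilon\ln k\quad\text{for all }k,
$$
$$
\mathcal W\ge c\sqrt{\kappa K}\,\varepsilon\ln K\ge c\sqrt\kappa\,(\ln K)\,\mathcal E .
$$
*If the dimension is unrestricted, a single density has the property that every fixed order admits such heads, with $k$ denoting the position in that order.*

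**Remark 3.** The logarithm does not occur for Gaussian data. Suppose $p_*$ is a centered Gaussian, with conditional means $(Gx)_k$ and conditional covariances $D_k\succeq I/L$. Its covariance is
$$
(I-G)^{-1}\mathrm{diag}(D_k)(I-G)^{-\top}\preceq I/\alpha,
$$
so $\|(I-G)^{-1}\|\le\sqrt\kappa$. The output equals an exact sample plus $(I-G)^{-1}$ applied to the local displacements. Hence $\mathcal W\le\sqrt\kappa\,\mathcal E$.

### 4.2 A random order removes the logarithm

**Theorem 4.3.** *Suppose [A2] holds and the order is uniformly random. For every $K$ and all heads,*
$$
\mathcal W\le11\,A(\lceil\kappa\rceil+1)\,\mathcal E\lesssim\sqrt\kappa\,\ln(2\kappa)\,\mathcal E .
$$
*For all $K\ge2$ and $\kappa\ge2$, there is an instance with $\mathcal W\ge\frac16\sqrt\kappa\,\mathcal E>0$.*

**Remark 4.** The heads may depend on the order so far, but not on the order still to come. The heads of Theorem 4.2 are defined for every order. With $\kappa=2$, they give $\mathcal W\asymp\varepsilon\sqrt K\ln K$ in raster order and $\mathcal W\lesssim\varepsilon\sqrt K$ in random order. Li et al. (2024) observed that random orders improve image quality, although we do not claim that this mechanism explains their experiments.

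Random rearrangement plays a similar role for orthogonal series (Garsia, 1964) and for Gauss–Seidel iterations (Oswald and Zhou, 2017). We do not know whether the remaining factor $\ln(2\kappa)$ is necessary.

**Proof sketch of Theorem 4.3.** When $m$ patches remain, a random next patch receives on average at most a fraction $1/m$ of the influence in (4). Errors therefore grow by only a constant factor over $m/\kappa$ steps.

A phase that halves $m$ consists of about $\kappa$ such intervals, and Theorem 4.1 combines them at cost $\sqrt\kappa\ln(2\kappa)$. Finally, the effects of different phases are almost orthogonal, because later phases act on geometrically smaller random sets of patches. The full proof is in Appendix B.2.

### 4.3 Inference performance of AR diffusion

**Theorem 4.4.** *Suppose [A2] holds with $\alpha=1$, the heads are given by (2), and [A3] holds. Let $m_0=\mathbb E_{p_*}\|x\|^2$. Set $A=A(K)$ for a fixed order and $A=11A(\lceil\kappa\rceil+1)$ for a random order. If $\eta\le1/(2\kappa)$ and $T\ge\ln(4A)$, then*
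$$
\mathcal W\lesssim A\Big(e^{-T}\sqrt{m_0+d}+\eta\sqrt{\kappa d}+\sqrt{KT\ln(1/\eta)}\,\epsilon_{\rm noise}+\sqrt K\rho\Big).
$$

**Remark 5.** To reach $\mathcal W\le\epsilon\le\sqrt d$, it suffices to take $R=\tilde O(\kappa\sqrt d/\epsilon)$ steps per patch, with $\epsilon_{\rm noise}$ and $\rho$ of order $\epsilon/\sqrt{\kappa K}$ up to logarithms.

The rate $\eta\sqrt d$ is known for a single diffusion (Arsenyan et al., 2025; Koike, 2026). What Theorems 4.1 and 4.3 add is that such Wasserstein bounds survive auto-regression. A direct Girsanov argument from [A3] would have $1/\eta$ in place of $\ln(1/\eta)$ and would not cover quantization.

## 5 A Synthetic Task

We now describe the instance behind Theorem 4.2 for $\kappa=2$, with local error $\delta\in(0,1]$. It is analyzed in Appendix D.

**A feature that data leave near zero.** For $u\in\mathbb R^n$, define
$$
\psi(u)=n^{-3/4}\sum_{i=1}^n\sin\big(n^{1/4}u^{(i)}\big).
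$$
Then $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le n^{-1/4}$. For Gaussian $u$ and large $n$, $\psi(u)$ is close to $0$, whereas $\psi(u+\delta\nabla\psi(u))$ is close to $\delta/2$.

**Dependence between patches.** Let $H$ be the $K\times K$ matrix with zero diagonal and $H_{kj}=\frac1{4(k-j)}$ otherwise. Hilbert's inequality gives $\|H\|\le1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $z=(a,y)\in\mathbb R^K\times\mathbb R^K$, set
$$
F(a,y)=\langle y,Ha\rangle\,\chi(\|z\|^2/M^2).
$$
By the product rule, $\|\nabla^2F\|\le C_0$ for a constant $C_0\ge1$ depending only on $\chi$. Choose
$$
\gamma=\frac1{6C_0},\qquad M=400\,C_0K^2,\qquad n=\lceil MK/\delta\rceil^4 .
$$
The patches are $x_k=(u_k,y_k)\in\mathbb R^n\times\mathbb R$. With $\Psi(u)=(\psi(u_1),\dots,\psi(u_K))$, the energy is
$$
f_*(u,y)=\tfrac12\|u\|^2+\tfrac12\|y\|^2-\gamma F(\Psi(u),y)+\text{const}.\tag{6}
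$$

**The heads.** Each head draws an exact conditional sample $(u_k,y_k)$ and returns $(u_k+\delta\nabla\psi(u_k),y_k)$.

**Why the order matters.** At step $k$, the feature $\psi$ is near $\delta/2$ on past patches, while the ideal head expects it to be near $0$ on future patches. Thus $y_k$ responds only to the part of row $k$ of $H$ with $j<k$. In the full row, positive and negative entries largely cancel. The truncated row sums to about $\frac14\ln k$. This is the classical growth of triangular truncation (Kwapień and Pełczyński, 1970).

## A Regularity of the Conditional Distributions

**Proof of Lemma 3.1.** Put $x''=x+\lambda(x-x')$, so that $(1+\lambda)x=x''+\lambda x'$. For a function $g$, define
$$
Dg=g(x'')+\lambda g(x')-(1+\lambda)g(x).
$$
Then $Dg\le0$ for concave $g$, and $D(\|\cdot\|^2)=\lambda(1+\lambda)\|x-x'\|^2$.

First let $B=S^c$. For fixed $y$, take $g(x)=-\ln P_x(y)=f_*(x,y)-f_S(x)$. By [A1], $g-\frac\Lambda2\|\cdot\|^2$ is concave. Hence
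$$
P_x(y)^{1+\lambda}P_{x'}(y)^{-\lambda}\le P_{x''}(y)\exp\Big(\frac\Lambda2\lambda(1+\lambda)\|x-x'\|^2\Big).
$$
Integrating over $y$ proves the claim. For smaller $B$, marginalization can only decrease the integral, by Hölder's inequality. ∎

**Proof of Lemma 3.2.** The argument is the weak triangle inequality used in differential privacy (Bun and Steinke, 2016). We may assume $h^2=\mathrm{KL}(\nu\|P_x)<\infty$. Let $b^2=\frac\Lambda2\|x-x'\|^2$. The Donsker–Varadhan inequality, applied to $\lambda\ln(P_x/P_{x'})$, and Lemma 3.1 give
$$
\mathrm{KL}(\nu\|P_{x'})=h^2+\mathbb E_\nu\ln\frac{P_x}{P_{x'}}\le\Big(1+\frac1\lambda\Big)h^2+(1+\lambda)b^2 .
$$
The infimum over $\lambda>0$ is $(h+b)^2$, which proves (3).

For (4), take $\nu=P_x$ and $\Lambda=L-\alpha$, and apply Talagrand's inequality to $P_{x'}$ (Lemma E.1). ∎

## B Accumulation of Errors

All optimal couplings below are chosen measurably (Lemma E.2).

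### B.1 Proof of Theorem 4.1

Relabel the patches so that $\sigma$ is the identity.

**The shadow process.** At step $k$, draw $(\hat x_k,\tilde x_k)$ from an optimal coupling of $\hat p_k(\cdot|c_k)$ and $p_k(\cdot|c_k)$ that depends only on $c_k$. Then $\hat x\sim\hat p^\sigma$ and
$$
\mathbb E\|\hat x_I-\tilde x_I\|^2=\mathcal E_I^2\quad\text{for every }I.
$$
Let $\nu$ be the law of $\tilde x$. This gives $W_2(\hat p^\sigma,\nu)\le\mathcal E$.

For an interval $I=[l+1:r]$, let $\nu_I(\cdot|\hat x_{[1:l]})$ be the conditional law of $\tilde x_I$ given the first $l$ pairs. It depends only on $\hat x_{[1:l]}$, because the construction never reads earlier shadows. Define
$$
h_I^2=\mathbb E\,\mathrm{KL}\big(\nu_I(\cdot|\hat x_{[1:l]})\,\big\|\,p_{I|[1:l]}(\cdot|\hat x_{[1:l]})\big).
$$
Then $h_I=0$ when $|I|=1$, and $h_{[1:K]}^2=\mathrm{KL}(\nu\|p_*)$.

**The recursion.** Split $I$ into $I_1=[l+1:m]$ and $I_2=[m+1:r]$. The KL chain rule gives
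$$
h_I^2=h_{I_1}^2+\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\tilde x_{I_2}\mid\hat x_{[1:l]},\tilde x_{I_1})\,\Big\|\,p_{I_2|[1:m]}(\cdot|\hat x_{[1:l]},\tilde x_{I_1})\Big).
$$
The first measure in the last term is the average of $\nu_{I_2}(\cdot|\hat x_{[1:m]})$ over the conditional law of $\hat x_{I_1}$. By convexity of KL, that term is at most
$$
\mathbb E\,\mathrm{KL}\Big(\nu_{I_2}(\cdot|\hat x_{[1:m]})\,\Big\|\,p_{I_2|[1:m]}(\cdot|\hat x_{[1:l]},\tilde x_{I_1})\Big).
$$
Apply (3) with $x=\hat x_{[1:m]}$ and $x'=(\hat x_{[1:l]},\tilde x_{I_1})$, and then Minkowski's inequality. The last display is at most $(h_{I_2}+\sqrt{\Lambda/2}\,\mathcal E_{I_1})^2$. The triangle inequality in $\mathbb R^2$ now gives
$$
h_I\le\big(h_{I_1}^2+h_{I_2}^2\big)^{1/2}+\sqrt{\Lambda/2}\,\mathcal E_I .
$$
Since $\mathcal E_{I_1}^2+\mathcal E_{I_2}^2=\mathcal E_I^2$, induction on $j$ shows that $h_I\le j\sqrt{\Lambda/2}\,\mathcal E_I$ whenever $|I|\le2^j$. This proves (5).

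Under [A2], Talagrand's inequality and $\Lambda=L-\alpha$ give
$$
W_2(\nu,p_*)\le\sqrt{\kappa-1}\,\lceil\log_2K\rceil\,\mathcal E .
$$
The triangle inequality completes the proof. ∎

### B.2 Proof of the upper bound in Theorem 4.3

We may assume $\mathcal E<\infty$.

**Step 1: short intervals.** Call an interval of steps $I=[l+1:r]$ *short* if
$$
\sum_{k=l+2}^r\frac\kappa{K-k+1}\le1 .
$$
We claim that a short interval satisfies
$$
\mathbb E\,W_2^2\Big(\mathrm{Law}(\hat x_{\sigma(I)}\mid\sigma,\hat x_{S_l}),\;p_{\sigma(I)|S_l}(\cdot|\hat x_{S_l})\Big)\le2e^2\mathcal E_I^2 .\tag{7}
$$

Set $x_{S_l}=\hat x_{S_l}$. For $k\in I$ in turn, draw $(\hat x_{\sigma(k)},x_{\sigma(k)})$ from an optimal coupling of $\hat p_k(\cdot|c_k)$ and $p_{\sigma(k)|S_{k-1}}(\cdot|x_{S_{k-1}})$. Given $(\sigma,\hat x_{S_l})$, this couples the two laws in (7). Let $D_k=\mathbb E\|\hat x_{S_k}-x_{S_k}\|^2$, so that $D_l=0$.

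A coupling of two joint laws also couples their marginals. Hence (4) gives, for every nonempty proper subset $S$,
$$
\sum_{i\notin S}W_2^2\big(p_{i|S}(\cdot|\hat x_S),p_{i|S}(\cdot|x_S)\big)\le\kappa\|\hat x_S-x_S\|^2 .
$$
Given the indices and pairs from the first $k-1$ steps, $\sigma(k)$ is uniform on the $K-k+1$ remaining indices. The triangle inequality through $p_k(\cdot|c_k)$ therefore yields
$$
D_k\le\Big(1+\frac{2\kappa}{K-k+1}\Big)D_{k-1}+2\mathcal E_k^2 .
$$
Iterating from $D_l=0$ gives $D_r\le2e^2\mathcal E_I^2$, which proves (7).

**Step 2: one phase.** Let $m_0=K$ and $m_j=\lfloor m_{j-1}/2\rfloor$, stopping at the first $J$ with $m_J=0$. Set $l_j=K-m_j$. Phase $j$ is the interval $I_j=[l_{j-1}+1:l_j]$.

This phase has at most $m_j+1$ steps, and each of them satisfies $K-k+1\ge m_j+1$. It can therefore be cut into at most $\lceil\kappa\rceil$ intervals of length at most $\lceil(m_j+1)/\kappa\rceil$, all of which are short.

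Fix $\sigma$ and the prefix $\hat x_{S_{l_{j-1}}}$. Let $P_j$ be the exact conditional law of the remaining patches. Let $Q_j$ be their law when the given heads are used in phase $j$ and ideal heads are used afterwards. Both laws depend on $\sigma$ only through its first $l_j$ entries.

The law $P_j$ satisfies [A2]. Regard each short interval as a single patch, and regard everything after phase $j$ as one more patch, sampled exactly. Apply Theorem 4.1 to $P_j$, average over $\sigma$ and the prefix, and use (7). This gives
$$
w_j^2:=\mathbb E\,W_2^2(Q_j,P_j)\le2e^2A(\lceil\kappa\rceil+1)^2\,\mathcal E_{I_j}^2 .\tag{8}
$$

**Step 3: combining the phases.** Draw $Z^0\sim p_*$ independently of $\sigma$. To obtain $Z^j$ from $Z^{j-1}$, keep the patches in $S_{l_{j-1}}$ as the prefix. Move the other patches through an optimal coupling from $P_j$ to $Q_j$, using fresh randomness and only the first $l_j$ entries of $\sigma$.

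By induction, given $\sigma$, the vector $Z^j$ has the law obtained from $l_j$ steps of Algorithm 1 followed by exact completion. In particular, $Z^J\sim\hat p^\sigma$ given $\sigma$.

The increment $\Delta^j=Z^j-Z^{j-1}$ has $\|\Delta^j\|_{L^2}=w_j$ and is supported on $U_j=S_{l_{j-1}}^c$. Let $i<j$. Given $\Delta^i$ and the first $l_i$ entries of $\sigma$, the set $U_j$ is a uniform subset of size $m_{j-1}$ of the $m_i$ remaining indices. Thus
$$
\mathbb E\|\Delta^i_{U_j}\|^2\le\frac{m_{j-1}}{m_i}w_i^2\le2^{-(j-i-1)}w_i^2 .
$$
By Cauchy–Schwarz, $\mathbb E\langle\Delta^i,\Delta^j\rangle\le2^{-(j-i-1)/2}w_iw_j$. Consequently,
$$
\mathcal W^2\le\mathbb E\Big\|\sum_j\Delta^j\Big\|^2\le\Big(1+\frac2{1-2^{-1/2}}\Big)\sum_jw_j^2\le8\sum_jw_j^2 .
$$
Summing (8) and using $16e^2<11^2$ completes the proof. ∎

## C Inference Complexity

**Lemma C.1.** *Under the hypotheses of Theorem 4.4, fix a context $c$ whose next patch has dimension $d'$. Let $m(c)$ be the second moment of $p_k(\cdot|c)$, and let*
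$$
g_r=s_\theta(\hat y_r|T-t_r,c)-\nabla\ln q_{T-t_r}(\hat y_r|c).
$$
*Then, for an absolute constant $C$ and with expectations conditional on $c$,*
$$
\begin{aligned}
W_2\big(\hat p_k(\cdot|c),p_k(\cdot|c)\big)\le{}&e^{-T}\big(\sqrt{m(c)}+2\sqrt{d'}\big)+C\eta\sqrt{\kappa d'}+\rho\\
&+C\Big(\eta\ln\tfrac1\eta\sum_{r=0}^{R-1}\big(1-e^{-2(T-t_r)}\big)\mathbb E\|g_r\|^2\Big)^{1/2}.
\end{aligned}
$$

*Proof.* We use a synchronous coupling and the martingale property of the score, as in Benton et al. (2024) and Arsenyan et al. (2025). We may assume that the right side is finite.

**Contraction.** The law $q_t$ is a marginal of a rotation of $q_0\otimes\mathcal N(0,I)$. By Lemma E.1,
$$
I\preceq-\nabla^2\ln q_t\preceq\kappa I,\qquad \mathbb E_{q_t}\|\nabla\ln q_t\|^2\le\kappa d'.
$$
Let $\Phi_r(y)=e^\eta y+2(e^\eta-1)\nabla\ln q_{T-t_r}(y)$. Its Jacobian is symmetric, with eigenvalues between $e^\eta(1-2\eta\kappa)\ge0$ and $2-e^\eta\le e^{-\eta}$. So $\Phi_r$ is $e^{-\eta}$-Lipschitz.

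**Discretization error.** Let $Y$ be the exact reverse process
$$
dY_t=(Y_t+2V_t)\,dt+\sqrt2\,dB_t,\qquad V_t=\nabla\ln q_{T-t}(Y_t),
$$
with $Y_0\sim q_T$ independent of $\hat y_0$. Drive (2) with the same Brownian motion, and let $\mathcal F_t$ be the joint filtration.

Differentiating the convolution that defines $q_{T-t}$ shows that $N_t:=e^{t-T}V_t=\mathbb E[V_T\mid\mathcal F_t]$. The difference $\Delta_r=\hat y_r-Y_{t_r}$ satisfies
$$
\Delta_{r+1}=\Phi_r(\hat y_r)-\Phi_r(Y_{t_r})+2(e^\eta-1)g_r-2\int_0^\eta e^{\eta-u}(V_{t_r+u}-V_{t_r})\,du .
$$
We have
$$
V_{t_r+u}-V_{t_r}=(e^{-u}-1)V_{t_r}+e^{T-t_r-u}(N_{t_r+u}-N_{t_r}).
$$
The integral term therefore splits as $b_r+n_r$, where $b_r$ is $\mathcal F_{t_r}$-measurable, $\mathbb E[n_r|\mathcal F_{t_r}]=0$, and
$$
\|b_r\|_{L^2}\lesssim\eta^2\sqrt{\kappa d'},\qquad
v_r:=e^{t_{r+1}-T}\|n_r\|_{L^2}\lesssim\eta\|N_{t_{r+1}}-N_{t_r}\|_{L^2}.
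$$
By orthogonality of martingale increments, $\sum_rv_r^2\lesssim\eta^2\kappa d'$.

**Summation.** Set
$$
z_r=e^{t_r-T}\|\Delta_r\|_{L^2},\qquad a_r=e^{t_{r+1}-T}\big(2(e^\eta-1)\|g_r\|_{L^2}+\|b_r\|_{L^2}\big).
$$
Then $z_{r+1}^2\le(z_r+a_r)^2+v_r^2$, so by induction
$$
z_R\le z_0+\sum_ra_r+\Big(\sum_rv_r^2\Big)^{1/2}.
$$
Here $z_0\le e^{-T}(\sqrt{m(c)}+2\sqrt{d'})$, and the terms $b_r$ contribute $O(\eta\sqrt{\kappa d'})$. For the terms $g_r$, apply Cauchy–Schwarz with
$$
\eta\sum_{r=0}^{R-1}\frac{e^{-2(T-t_r)}}{1-e^{-2(T-t_r)}}\le\sum_{j\ge1}\frac\eta{e^{2j\eta}-1}\le\sum_{j\ge1}\frac{e^{-j\eta}}{2j}\lesssim\ln\frac1\eta .
$$
The final displacement adds at most $\rho$. ∎

**Proof of Theorem 4.4.** By (4), $m(c)$ grows at most quadratically in the prefix. Induction on $k$, using Lemma C.1 and [A3], shows that every $\mathcal E_k$ is finite and every generated patch has a finite second moment.

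Let $\tilde x$ be the shadow process of Appendix B.1, constructed given $\sigma$. By Theorem 4.1 or 4.3,
$$
\Big(\sum_k\mathbb E\,m(c_k)\Big)^{1/2}=\|\tilde x\|_{L^2}\le\sqrt{m_0}+\mathcal W+\mathcal E\le\sqrt{m_0}+2A\mathcal E .
$$
Sum Lemma C.1 over the patches using Minkowski's inequality, and apply [A3]. This gives
$$
\mathcal E\le2Ae^{-T}\mathcal E+C\Big(e^{-T}\sqrt{m_0+d}+\eta\sqrt{\kappa d}+\sqrt{KT\ln(1/\eta)}\,\epsilon_{\rm noise}+\sqrt K\rho\Big).
$$
Since $2Ae^{-T}\le1/2$, the first term can be absorbed. The result follows from $\mathcal W\le A\mathcal E$. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4.2

We use the instance of Section 5 and write $a=\Psi(u)$ and $z=(a,y)$.

**Step 1: conditioning.** We have $F(0,y)=0$ and $\nabla F(0)=0$, and $F$ vanishes outside the ball of radius $2M$. Together with $\|\nabla^2F\|\le C_0$, this gives
$$
\|\nabla F\|\le2C_0M,\qquad\|\nabla_yF(a,y)\|\le C_0\|a\|.\tag{9}
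$$
The map $(u,y)\mapsto z$ is $1$-Lipschitz, and its second derivatives are block diagonal. The Hessian of $F(\Psi(u),y)$ therefore has norm at most $C_0+2C_0Mn^{-1/4}\le2C_0$. Hence
$$
\tfrac23I\preceq\nabla^2f_*\preceq\tfrac43I .
$$
Since $\psi$ is odd and $F$ is even, $f_*$ is even, and $p_*$ has mean zero.

**Step 2: the features.** Fix $k$ and arbitrary values of $u_{[1:k-1]}$ and $y$. Let $\varphi$ be the standard Gaussian law of $u_{[k:K]}$. By (6) and (9), the conditional law of $u_{[k:K]}$ under $p_*$ has density $e^G/\mathbb E_\varphi e^G$ with respect to $\varphi$, where
$$
|G|\le M\sum_{j\ge k}|\psi(u_j)| .
$$

Under $\varphi$, each $\psi(u_j)$ is a sum of $n$ independent centered terms bounded by $n^{-3/4}$. So $\mathbb E_\varphi\psi^2\le n^{-1/2}$, and Hoeffding's lemma gives $\mathbb E_\varphi e^{\lambda\psi}\le e^{\lambda^2n^{-1/2}/2}$. By convexity and $MKn^{-1/4}\le1$,
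$$
\mathbb E_\varphi e^{2G}\le\mathbb E_\varphi e^{2MK|\psi|}\le2e^2,\qquad \mathbb E_\varphi e^G\ge e^{-\mathbb E_\varphi|G|}\ge e^{-1}.
$$
The density thus has $L^2(\varphi)$ norm at most $\sqrt2e^2<11$.

Next,
$$
\|\nabla\psi(u_k)\|^2-\frac12=\frac1{2n}\sum_i\cos\big(2n^{1/4}u_k^{(i)}\big)
$$
has $L^2(\varphi)$ norm at most $\frac12(e^{-2\sqrt n}+n^{-1/2})\le n^{-1/4}$. Taylor's theorem gives
$$
\big|\psi(u_k+\delta\nabla\psi(u_k))-\psi(u_k)-\delta\|\nabla\psi(u_k)\|^2\big|\le n^{-1/4}.
$$
Apply Cauchy–Schwarz and average over $y_{[k:K]}$. Under $p_*$ conditioned on *any* values of the first $k-1$ patches, we obtain
$$
\mathbb E|\psi(u_j)|\le11n^{-1/4}\quad(j\ge k),\qquad
\mathbb E\Big|\psi\big(u_k+\delta\nabla\psi(u_k)\big)-\frac\delta2\Big|\le23n^{-1/4}.\tag{10}
$$

**Step 3: the cutoff is rarely reached.** Let $\mathbb P^k$ be the law obtained by generating $k-1$ patches with the given heads and completing exactly. Let $a^k\in\mathbb R^K$ have its first $k-1$ entries equal to $\delta/2$ and the others zero. By (10),
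$$
\mathbb E^k\|a-a^k\|\le23Kn^{-1/4}\le23\delta/M .\tag{11}
$$
In particular, $\mathbb E^k\|a\|\le\sqrt K$.

Let $j\ge k$, and let $\phi$ be smooth with $\phi$ and $\phi'$ bounded. Integration by parts in $y_j$, under the exact conditional law given the prefix, yields
$$
\mathbb E^k[y_j\phi(y_j)]=\mathbb E^k\phi'(y_j)+\gamma\,\mathbb E^k[\phi(y_j)\,\partial_{y_j}F(z)].\tag{12}
$$
Take $\phi=\tanh$ and use $t\tanh t\ge|t|-1$ together with (9). This gives $\mathbb E^k|y_j|\le2+\sqrt K\le3\sqrt K$.

The heads do not move the $y$ coordinates. So for $j<k$, the law of $y_j$ under $\mathbb P^k$ equals its law under $\mathbb P^j$, and the same bound holds. Therefore $\mathbb E^k\|z\|\le4K^{3/2}$, and
$$
\mathbb P^k(\|z\|\ge M)\le4K^{3/2}/M .\tag{13}
$$

**Step 4: the bias.** The output $\hat y_k$ has the law of $y_k$ under $\mathbb P^k$. Taking $\phi=1$ in (12) gives $\mathbb E\hat y_k=\gamma\,\mathbb E^k\partial_{y_k}F(z)$. By (9),
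$$
|\partial_{y_k}F(z)-(Ha)_k|\le2C_0\|a\|\,\mathbf 1\{\|z\|\ge M\}.
$$
Using (11), (13) and $\|a^k\|\le\delta\sqrt K/2$, we get
$$
\begin{aligned}
\big|\mathbb E^k\partial_{y_k}F(z)-(Ha^k)_k\big|
&\le3C_0\,\mathbb E^k\|a-a^k\|+2C_0\|a^k\|\,\mathbb P^k(\|z\|\ge M)\\
&\le\frac{C_0\delta(69+4K^2)}M\le\frac\delta{16}.
\end{aligned}
$$
Since $(Ha^k)_k=\frac\delta8\sum_{j=1}^{k-1}\frac1j$, it follows that
$$
\mathbb E\hat y_k\ge\frac{\gamma\delta}{16}\ln k\qquad(k\ge2).
$$
The distance $W_2$ dominates the distance between means, and $\sum_{k\le K}\ln^2k\ge(\ln K!)^2/K\ge\frac K4\ln^2K$. Hence $\mathcal W\ge\frac{\gamma\delta}{32}\sqrt K\ln K$.

**Step 5: general $\kappa$ and all orders.** Let $s=\sqrt{\kappa/2}\ge1$ and $\delta=s\varepsilon\le1$. Replace each patch $(u_k,y_k)$ by $(u_k/s,y_k)$. The Hessian now lies between $\frac23I$ and $\frac43s^2I=\frac23\kappa I$. Each head moves its sample by at most $\delta/s=\varepsilon$, so $\mathcal E\le\sqrt K\varepsilon$. The bias of $\hat y_k$ is unchanged. This proves the displayed bounds.

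For the last assertion, take $K!$ independent copies of the instance, one for each order $\sigma$. Place the $k$-th patch of copy $\sigma$ inside patch $\sigma(k)$. The product satisfies [A2] with the same constants. For the order $\sigma$, let the heads perturb only copy $\sigma$. ∎

### D.2 Proof of the lower bound in Theorem 4.3

Let $s=\sqrt{\kappa/2}$. Take scalar patches, with $(x_1,x_2)$ a centered Gaussian with precision matrix
$$
\begin{pmatrix}s^2&-s/3\\-s/3&1\end{pmatrix},
$$
and with the other patches independent standard Gaussians. Then [A2] holds with $\alpha=2/3$ and $L=2\kappa/3$.

Let all heads be exact, except that $\varepsilon$ is added to patch $1$. Then $\mathcal E=\varepsilon$. With probability $1/2$, patch $1$ precedes patch $2$, and in that case $\mathbb E[\hat x_2\mid\sigma]=s\varepsilon/3$. Hence $\mathcal W\ge s\varepsilon/(3\sqrt2)=\sqrt\kappa\,\varepsilon/6$. ∎

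## E Auxiliary Lemmas

**Lemma E.1.** *Let $p=e^{-f}$ be a density on $\mathbb R^m$ with $\alpha I\preceq\nabla^2f\preceq LI$ and $\alpha>0$.*

1. *Every marginal and conditional of $p$ satisfies the same Hessian bounds.*
2. *Every probability measure $\nu$ satisfies $W_2^2(\nu,p)\le\frac2\alpha\mathrm{KL}(\nu\|p)$.*
3. *We have $\mathbb E_p\|\nabla f\|^2=\mathbb E_p\Delta f\le Lm$.*

For marginals, the lower bound in item 1 is the theorem of Prékopa (1973), and the upper bound follows from (1). Item 2 is Talagrand's inequality (Otto and Villani, 2000). Item 3 is integration by parts.

**Lemma E.2** (Villani, 2009, Corollary 5.22). *If two probability measures on $\mathbb R^m$ depend measurably on a parameter and are at finite $W_2$ distance, an optimal coupling can be chosen measurably in that parameter.*

**Lemma E.3** (Donsker–Varadhan inequality). *We have $\mathbb E_\nu g\le\mathrm{KL}(\nu\|P)+\ln\mathbb E_Pe^g$ whenever the right side is finite.*

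**Lemma E.4** (Hilbert's inequality). *For every $K$, the $K\times K$ matrix with zero diagonal and off-diagonal entries $1/(k-j)$ has operator norm at most $\pi$.*
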